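# A common catalyst from the finite sufficient conditions for catalytic majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization decides which pure entangled states can be converted into one another, and a catalyst can enable conversions that it forbids. Elkouss, Maity, Nema and Strelchuk gave finitely many inequalities, indexed by two integer levels $r$ and $s$, which guarantee that a catalyst exists but do not identify it. Here, we ask whether one catalyst serves all pairs of $n$-dimensional vectors that satisfy these conditions, and how large it must be. For fixed levels, and for pairs whose non-zero entries are at least $\mu$, we construct one common catalyst for targets of full rank and one for rank-deficient targets. Their dimensions are $O(n\log^2(1/\mu))$ and $O(n^{3/2-1/r^2}\log^2(1/\mu))$, with constants depending only on the levels. Both the conversion and the return of the catalyst are exact. Both exponents of $n$ are optimal, even for catalysts tailored to a single pair. The construction extends to thermo-majorization with arbitrary positive Gibbs weights.

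## I. Introduction

Many physical processes run in one direction only. Work dissipated into a bath and entanglement lost under local operations cannot be recovered for free, and a basic task of any resource theory is to say which states can be reached from which. For pure bipartite states under local operations and classical communication (LOCC) the answer is *majorization* [1]. For states diagonal in energy under thermal operations it is *thermo-majorization* [2].

More becomes possible when an auxiliary system may be borrowed and handed back unchanged [3]. Such a system is a *catalyst*, and the resulting order is called *trumping*. Klimesh [4] and Turgut [5] characterized it by a continuum of entropy inequalities, whose thermodynamic counterparts are the second laws of [6]. Elkouss, Maity, Nema and Strelchuk [7] found a finite test that implies trumping. It combines the symmetric polynomials of Klemeš [8] with a cutoff of Mitra and Ok [9], and it is run at two levels $r,s$ read off from the extreme entries of the vectors. As its authors note, the test neither produces a catalyst nor bounds its dimension.

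At given levels the test applies the same polynomials to every pair. Is there also a single catalyst for all the pairs that pass, and how does its size compare with that of the system?

Earlier work gives little reason to expect a small one. The dimension that a catalyst needs is unbounded already for four-dimensional vectors [10], and lower bounds for individual pairs appear in [11, 12]. The universal constructions of [13, 14] allow an error or correlations with the catalyst.

The closest result on exact catalysis is that of Kim and Lee [15]. They consider all pairs with entries at least $\mu$ whose normalized entropy inequalities hold with margin $\delta\le1$. For this class they construct a common catalyst on $O(\delta^{-1}\log^3(1/\mu))$ qubits, and they determine the sharp dependence on $\delta$ at fixed $n$ and $\mu$. Since $\mu\le 1/n$, the resulting bound on the dimension is superpolynomial in $n$ even at constant margin.

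In this work, we show that passing the finite test at fixed levels forces a much smaller catalyst. For targets of full rank with entries at least $\mu$, one catalyst on
$$\log_2 n+2\log_2\log(1/\mu)+O_{r,s}(1)$$
qubits per party serves every passing pair, although the margins of these pairs can tend to zero as a power of $n$. For rank-deficient targets the leading term is $(3/2-1/r^2)\log_2n$. We extend the construction to thermodynamics without approximating the Gibbs state by a rational one. Finally, we give examples showing that neither leading term can be improved.

## II. Majorization, catalytic majorization and the finite conditions

Logarithms are natural unless a base is shown, and $a_+=\max\{a,0\}$. Let $\mathbf x,\mathbf y$ be probability vectors of length $n\ge2$, sorted in decreasing order. The state with Schmidt vector $\mathbf x$ can be converted into the one with Schmidt vector $\mathbf y$ by LOCC exactly when $\mathbf x\prec\mathbf y$ [1]. Equivalently [17],
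$$\sum_i(tx_i-1)_+\le\sum_i(ty_i-1)_+\qquad\text{for all }t>0. \tag{1}$$
A *catalyst* for $(\mathbf x,\mathbf y)$ is a finite vector $\mathbf z$ with positive entries such that $\mathbf x\otimes\mathbf z\prec\mathbf y\otimes\mathbf z$. Its normalization is irrelevant, and $\dim\mathbf z$ is its length.

Put $P_r(t)=\sum_{j=0}^rt^j/j!$. The polynomials $F_{k,r}$ of [8] are defined by
$$f_r(\mathbf x,t)=\prod_{i=1}^nP_r(tx_i)=\sum_{k=0}^{nr}F_{k,r}(\mathbf x)\,t^k .$$
Powers of vectors are taken entrywise, and $H_1$ is the Shannon entropy.

**Fact 1** ([7, Theorem 1]). *Let $x_n>0$, $y_1>x_1$ and $r=1+\lfloor\log n/\log(y_1/x_1)\rfloor$. Suppose that $H_1(\mathbf x)>H_1(\mathbf y)$, that $F_{k,r}(\mathbf x)>F_{k,r}(\mathbf y)$ for $r<k\le nr$, and that one of the following holds:*

1. *$y_n=0$;*
2. *$0<y_n<x_n$ and $F_{k,1}(\mathbf x^{-s})<F_{k,1}(\mathbf y^{-s})$ for $1\le k\le n$, where $s=1+\lfloor\log n/\log(x_n/y_n)\rfloor$.*

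*Then $(\mathbf x,\mathbf y)$ has a catalyst.*

The levels are written $\bar r,\bar s$ in [7]. The preprint also lists the index $k=r$, which we omit because $F_{k,r}=1/k!$ on probability vectors for $k\le r$. Note that $r\ge2$, since $y_1/x_1\le n$. We do not use Fact 1 in our proofs, and we need only the following weaker hypotheses.

**Definition 1.** Let $r\ge2$ and $s\ge1$ be integers and let $0<\mu\le1/n$. The pair $(\mathbf x,\mathbf y)$ *passes at $(r,s,\mu)$* if
$$x_n\ge\mu,\qquad y_1\ge n^{1/r}x_1,\qquad F_{k,r}(\mathbf x)\ge F_{k,r}(\mathbf y)\quad(r<k\le nr),$$
and it is of one of two types:

- **Type D** (deficient rank): $y_n=0$. The level $s$ plays no role.
- **Type F** (full rank): $y_n\ge\mu$, $x_n\ge n^{1/s}y_n$, and $F_{k,1}(\mathbf x^{-s})\le F_{k,1}(\mathbf y^{-s})$ for $1\le k\le n$.

Every pair that satisfies the hypotheses of Fact 1, and has non-zero entries at least $\mu$, passes.

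## III. A common catalyst for trumping of state vectors

To cover thermodynamics at the same time, we attach weights to the coordinates. A *weighted pair* consists of real weights $w_i\ge1$, whose sum is an integer $n\ge2$, and non-negative vectors with $\sum_iw_ix_i=\sum_iw_iy_i=1$. State vectors correspond to $w_i=1$. The subscripts max and min denote extreme entries, zeros included. For a function $\varphi$ put
$$\Delta\varphi(u)=\sum_iw_i\big[\varphi(u+\log y_i)-\varphi(u+\log x_i)\big],$$
where $\varphi(-\infty)$ is understood as a limit. Since $\Delta$ annihilates $1$ and $e^u$,
$$h:=\Delta(e^u-1)_+=\Delta(1-e^u)_+=-\Delta\min\{e^u,1\}.$$
For unit weights, (1) says that $\mathbf z=(e^{-u_1},\dots,e^{-u_d})$ is a catalyst exactly when
$$S(u):=\sum_{j=1}^dh(u-u_j)\ge0\qquad\text{for all }u\in\mathbb R. \tag{2}$$

The polynomials enter through the functions
$$\psi(u)=e^u-\log P_r(e^u),\qquad\chi(u)=\log(1+e^{-su}),\qquad G=\Delta\psi,\qquad\tilde G=\Delta\chi .$$
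We use $\tilde G$ only when no entry vanishes. For unit weights,
$$G(u)=\log\frac{f_r(\mathbf x,e^u)}{f_r(\mathbf y,e^u)},\qquad\tilde G(u)=\log\frac{f_1(\mathbf y^{-s},e^{-su})}{f_1(\mathbf x^{-s},e^{-su})}. \tag{3}$$

**Lemma 1.** *Let $\alpha=\psi''-\psi'$ and $\beta=\chi''-\chi'$.*

1. *The function $\alpha$ is rational in $e^u$ and increases strictly from $0$ to $r$. It satisfies $\alpha(u)\sim e^{(r+1)u}/(r-1)!$ at $-\infty$ and $\alpha(u)=r-2re^{-u}+O(e^{-2u})$ at $+\infty$.*
2. *The function $\beta$ is positive. It equals $s+O(e^u)$ for $u\le0$ and $s(s+1)e^{-su}+O(e^{-2su})$ for $u\ge0$.*
3. *We have $\psi=(e^u-1)_+*\alpha$ and $\chi=(1-e^u)_+*\beta$. Hence $G=h*\alpha$ and $\tilde G=h*\beta$.*

*Proof.* Write $t=e^u$ and $m(u)=\frac{d}{du}\log P_r(e^u)$. Differentiation gives
$$\psi'=t-m=\frac{t^{r+1}}{r!\,P_r(t)},\qquad\alpha=m-m'=(r-m)\psi'. \tag{4}$$
The asymptotics follow from (4) and the expansion $\log P_r(e^u)=ru-\log r!+re^{-u}+\cdots$ at $+\infty$.

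For monotonicity, let $\xi\in\{0,\dots,r\}$ have law $\Pr(\xi=j)\propto t^{r-j}/(r-j)!$. Its mean is $r-m$ and its variance is $m'$, so
$$\alpha'=\psi'\,\big[2(\mathbb E\xi)^2-\mathbb E\,\xi(\xi-1)\big].$$
The ratio of successive probabilities, $(r-j)/t$, decreases in $j$. Therefore $\mathbb E[\xi-j\mid\xi\ge j]\le\mathbb E\xi$, strictly for $j=r$. It follows that
$$\tfrac12\mathbb E\,\xi(\xi-1)=\sum_{j=1}^r\Pr(\xi\ge j)\,\mathbb E[\xi-j\mid\xi\ge j]<(\mathbb E\xi)^2,$$
so $\alpha'>0$. (This is the known concavity of the carried load in Erlang's loss model [18].)

Part 2 follows from $\beta(u)=s\,[1+(s+1)e^{su}]/(1+e^{su})^2$. In each identity of part 3, the difference of the two sides solves $\varphi''=\varphi'$. It is $o(e^u)$ at $-\infty$ in the first case and $o(1)$ at $+\infty$ in the second, so it vanishes. ∎

Comparing part 3 with (2), each family of polynomial inequalities implies catalysis by one fixed *continuous* spectrum, with density $\alpha$ or $\beta$. Klemeš [16] made a related observation for an order implied by all levels together, which he interprets as majorization assisted by a function on a measure space.

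Both densities have infinite mass. We must turn them into one finite spectrum, although the polynomial inequalities may have no slack. Discretizing a continuous profile is a standard step [4, 5, 15], and the work lies in doing it with few points.

**Definition 2.** Let $A$ be a large constant. Put $\ell=\log(1/\mu)$, $L=2\ell+A$ and
$$\nu_\uparrow(u)=\frac Kr\int_{u-3L}^u\alpha .$$
The parameters $K,T$ and a second profile $\nu_\downarrow$ depend on the type:
$$\text{F:}\quad K=An,\quad T=5L,\quad\nu_\downarrow(u)=\frac Ks\int_{u-2T}^{u-2T+3L}\beta;$$
$$\text{D:}\quad K=An^{1-1/r^2},\quad T=A\sqrt n\,L,\quad\nu_\downarrow(u)=\nu_\uparrow(u)-\frac{3KL}{rT}\int_{u-3T}^{u-2T}\alpha .$$
Let $\nu=\nu_\uparrow$ on $(-\infty,T]$ and $\nu=\nu_\downarrow$ on $(T,\infty)$. Set $N(u)=\int_{-\infty}^u\nu$, $M=N(\infty)$ and $d=\lfloor M\rfloor-5$. The catalyst is
$$z_j\propto e^{-u_j},\qquad N(u_j)=j,\qquad j=1,\dots,d.$$

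The density $\nu$ is a trapezoid with rounded corners, so the middle part of $\mathbf z$ is nearly a geometric sequence.

**Proposition 1.** *Fix integers $r\ge2$ and $s\ge1$, and let $A$ be sufficiently large in terms of $r,s$ only. Let $0<\mu\le1/n$. Suppose that a weighted pair satisfies*
$$x_{\min}\ge\mu,\qquad y_{\max}\ge n^{1/r}x_{\max},\qquad G\ge0,$$
*and either* (D) *$y_{\min}=0$, or* (F) *$y_{\min}\ge\mu$, $x_{\min}\ge n^{1/s}y_{\min}$ and $\tilde G\ge0$. Then the catalyst of that type satisfies* (2)*, and $d=O_{r,s}(KLT)$.*

The proof is given range by range in Appendix A, and we outline it here. Rounding $\nu$ to the points $u_j$ costs at most $6n$ in (2). The separation of the extreme entries makes $G$ and $\tilde G$ bounded away from zero on short intervals, and the integrals in Definition 2 spread this surplus over the range where it is needed. At the upper end of the spectrum, and at the lower end in type F, one extreme entry of $\mathbf y$ outweighs all of $\mathbf x$. In type D the zero entry pays for a slow descent of $\nu$, whose length accounts for the factor $\sqrt n$.

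We can now state the main result.

**Theorem 1.** *For integers $r\ge2$ and $s\ge1$ there is a constant $C_{r,s}$ with the following property. For every $n\ge2$ and $0<\mu\le1/n$ there are vectors $\mathbf z_F,\mathbf z_D$, depending only on $(n,r,s,\mu)$, with*
$$\dim\mathbf z_F\le C_{r,s}\,n\log^2\frac1\mu,\qquad\dim\mathbf z_D\le C_{r,s}\,n^{3/2-1/r^2}\log^2\frac1\mu .$$
*Every pair of length $n$ that passes at $(r,s,\mu)$ is catalyzed by $\mathbf z_F$ if it is of type F, and by $\mathbf z_D$ if it is of type D.*

*Proof.* The coefficients of $f_r(\mathbf x,t)$ and $f_r(\mathbf y,t)$ agree in degrees at most $r$. By (3), a passing pair therefore has $G\ge0$, and in type F also $\tilde G\ge0$. Apply Proposition 1 with unit weights. Since $\ell\ge\log2$, we have $L=O_{r,s}(\ell)$, which gives the bounds. ∎

## IV. A common catalyst for trumping in thermodynamics

### A. For states diagonal in the energy eigenbasis

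Consider a system with $n_0\ge2$ energy levels and Gibbs weights $g_i>0$. Let $\rho,\sigma$ be diagonal states with populations $q_\rho,q_\sigma$, and give the catalyst a trivial Hamiltonian. Then $q_\rho\otimes\mathbf z$ thermo-majorizes $q_\sigma\otimes\mathbf z$ exactly when [2, 17]
$$\sum_{i,j}(q_{\rho,i}z_j-tg_i)_+\ge\sum_{i,j}(q_{\sigma,i}z_j-tg_i)_+\qquad\text{for all }t>0. \tag{5}$$

**Theorem 2.** *Put $n=\lceil1/g_{\min}\rceil$, $w_i=ng_i$, $x_i=q_{\sigma,i}/w_i$ and $y_i=q_{\rho,i}/w_i$. If this weighted pair satisfies the hypotheses of Proposition 1, then* (5) *holds with the vector $\mathbf z_F$ or $\mathbf z_D$ of Theorem 1, according to the type. In type F the catalyst has dimension $O_{r,s}(g_{\min}^{-1}\log^2(1/\mu))$.*

*Proof.* With $z_j=e^{-u_j}$, the difference of the two sides of (5) equals $(t/n)\,S(\log(n/t))$. This is non-negative by Proposition 1. ∎

The hypotheses amount to finitely many checks. The derivative $G'$ is a rational function of $e^u$ of degree at most $2n_0r$, and $\tilde G'$ is a rational function of $e^{su}$ of degree at most $2n_0$. It suffices to test $G$ and $\tilde G$ at their critical points and at $\pm\infty$.

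Suppose now that $g$ is rational with common denominator $n'$. The embedding of [6, 7] splits level $i$ into $n'g_i$ equal parts. If the embedded pair passes, then (3) gives $G\ge0$, and in type F also $\tilde G\ge0$. Replacing $n'$ by $n\le n'$ only rescales and translates these functions and weakens the remaining hypotheses. Thus Theorem 2 applies, and the polynomial factor in the size of the catalyst involves $g_{\min}$ and not the denominator.

### B. For pure states having coherence

Conversions of pure states under incoherent operations are governed by majorization of their diagonals [19]. Theorem 1 therefore gives the following.

**Corollary 1.** *If the diagonals of an initial and a final pure state pass at $(r,s,\mu)$, then $\sum_j\sqrt{z_j}\,|j\rangle$ catalyzes the conversion under incoherent operations. Here $\mathbf z$ is the normalized vector of Theorem 1 of the corresponding type.*

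## V. Examples

We now give passing pairs for which no catalyst is much smaller than the common one.

**Theorem 3.** *Fix integers $r\ge2$, $s\ge1$ and a number $0<\epsilon<1$. There is $c>0$ such that, for all large $n$, there are two pairs of length $n$, with non-zero entries at least $n^{-3}$, that satisfy the hypotheses of Fact 1 at exactly these levels and have the following properties.*

1. *The first is of type F, and each of its catalysts has dimension at least $cn$.*
2. *The second is of type D, and each of its catalysts has dimension at least $c\,n^{3/2-1/r^2-\epsilon}$.*

For fixed levels and $\mu=n^{-3}$, the worst-case catalyst dimension is thus $n^{1+o(1)}$ in type F and $n^{3/2-1/r^2+o(1)}$ in type D, whether or not the catalyst may depend on the pair.

We use the two-variable case of a theorem of Scheiderer and Tan, who credit this case to De Angelis and to Handelman.

**Fact 2** ([20, Theorem 1.1], dehomogenized). *Let $f$ be a non-constant polynomial with positive coefficients in all degrees $0,\dots,\deg f$. If the polynomial $q$ is positive on $[0,\infty)$, then $f^jq$ has non-negative coefficients for all large $j$.*

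**Lemma 2.** *If $f$ and $g$ both have the property required of $f$ in Fact 2, and $f>g$ on $(0,\infty)$, then $f^J-g^J$ has non-negative coefficients for all large $J$.*

*Proof.* Write $f-g=t^kq$ with $q(0)>0$. Then $f^J-g^J=t^k\sum_{j<J}qf^jg^{J-1-j}$. In each term one of the two exponents is large, so Fact 2 applies. ∎

*Proof of Theorem 3.* Constants in this proof may depend on $r,s,\epsilon$.

A *block* is a pair of non-negative vectors of equal length and equal sum. We concatenate blocks and normalize only at the end. Concatenation multiplies generating polynomials, so it adds the functions $h,G,\tilde G$ and preserves the weak coefficient inequalities. We use three observations.

- A block with $\mathbf x\prec\mathbf y$ satisfies the weak inequalities. Indeed, $F_{k,r}$ is Schur-concave [8], and $F_{k,1}(\mathbf x^{-s})$ is symmetric and convex on positive vectors.
- If a block with positive entries has $G>0$, then sufficiently many copies of it satisfy the first family of inequalities, by Lemma 2. The same holds for $\tilde G>0$ and the second family.
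- Adding one copy of the *basic block* $\mathbf x^0=(2,2)$, $\mathbf y^0=(3,1)$ makes all the polynomial inequalities of Fact 1 strict, provided $\mathbf x$ has no zero entry.

To check the last point, put $a=2+\tau$ and $b=2-\tau$ with $0<\tau\le1$. Then
$$\frac{d}{d\tau}P_r(at)P_r(bt)=\frac{t^{r+1}}{r!}\sum_{j<r}\frac{t^j}{j!}\,(b^ra^j-a^rb^j).$$
So $f_r(\mathbf x^0,t)-f_r(\mathbf y^0,t)$ has positive coefficients in degrees $r+1,\dots,2r$. Multiplication by the generating polynomial of the rest of $\mathbf x$ covers the degrees $r+1,\dots,nr$. For the second family, argue in the same way from $1+3^{-s}>2\cdot2^{-s}$ and $3^{-s}>4^{-s}$.

Our pairs will have $y_1/x_1=2n^{1/r}$, and in type F also $x_n/y_n=2n^{1/s}$. Their levels are then exactly $r,s$ for large $n$. The condition on $H_1$ follows from Theorem 1, because $H_1$ is additive and strictly Schur-concave. The unnormalized sums are $O(n)$ and the non-zero entries are at least $1/(4n)$, which gives the floor $n^{-3}$.

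Let $h_0\ge0$ be the function $h$ of the basic block. Adjoining $(\mathbf y^0/2,\mathbf x^0/2)$ to that block gives
$$\mathbf x^1=(2,2,\tfrac32,\tfrac12),\qquad\mathbf y^1=(3,1,1,1).$$
This block has $G=h_0*\alpha_1>0$, where $\alpha_1(u)=\alpha(u)-\alpha(u-\log2)$.

*A target of full rank.* Let $\mathsf B$ consist of $(\mathbf x^1,\mathbf y^1)$ and $Q$ basic blocks. Its function $G$ is positive. Its function $\tilde G$ is $h_0*[(Q+1)\beta-\beta(\cdot-\log2)]$, which is positive for a large constant $Q$ by Lemma 1.

Take $J=\lfloor n/(4Q+8)\rfloor$ copies of $\mathsf B$ and one basic block. Fill the remaining coordinates with the majorized block
$$(2,\dots,2),\qquad\big(4n^{1/r},a,\dots,a,\tfrac14n^{-1/s}\big),$$
where $a\in[1,2]$ equalizes the sums. The resulting pair satisfies the hypotheses of Fact 1.

Let $\mathbf z$ be a catalyst of dimension $d$, scaled so that its smallest entry is $1$. Only one entry of $\mathbf y$ is below $1$, while $J$ entries of $\mathbf x$ equal $1/2$. Convexity of $(1-t)_+$ gives
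$$d\ge\sum_{i,j}(1-y_iz_j)_+\ge\sum_{i,j}(1-x_iz_j)_+\ge J/2\ge cn.$$

*A rank-deficient target.* By Lemma 1, $\alpha_1(u)$ lies between two positive multiples of $\min\{e^{(r+1)u},e^{-u}\}$. Hence there is $C_0\ge1$ with $\alpha_1(u+b)\le C_0e^{(r+1)b}\alpha_1(u)$ for all $u$ and all $b\ge0$. Put $p_1=r+1+\epsilon$, and fix a large $b$ and an integer $Q$ with
$$C_0e^{(r+1)b}<Q<e^{p_1b}.$$

Let $\mathsf B$ consist of $Q$ copies of $(\mathbf x^1,\mathbf y^1)$ and one copy of $(e^b\mathbf y^1,e^b\mathbf x^1)$. It has $G=h_0*[Q\alpha_1-\alpha_1(\cdot+b)]>0$. Writing $D(p)=\sum_iy_i^p-\sum_ix_i^p$, we have for this block
$$D_{\mathsf B}(p)=(3^p+1-2^{p+1})(1-2^{-p})(Q-e^{pb}).$$
In particular,
$$D_{\mathsf B}(p_1)<0,\qquad D_{\mathsf B}(\epsilon)<0,\qquad D_{\mathsf B}(p)=O(p^2)\ \text{ as }p\to0. \tag{6}$$

Put $R=3e^b$ and $y_1=2Rn^{1/r}$. Take one basic block and the majorized block $(2,\dots,2)$, $(y_1,a,\dots,a,0)$ of length $k=\lceil y_1\rceil$, where again $a\in[1,2]$. Add as many copies of $\mathsf B$ as fit, say $J\ge cn$, and pad both vectors with ones. The pair satisfies the hypotheses of Fact 1. We have $x_1=R$, and every entry other than $y_1$ is at most $R$.

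Let $\mathbf z$ be a catalyst of dimension $d$ with largest entry $1$. Put $Z(p)=\sum_jz_j^p$ and $\Lambda(t)=\sum_j(tz_j-1)_+$. By (1),
$$ty_1Z(1)\ge\Lambda(ty_1)\ge\sum_i\Lambda(tx_i)-\sum_{i\ge2}\Lambda(ty_i).$$
The right side vanishes for $t\le1/R$. Integrate against $t^{-p_1-1}$ over $t>1/R$, using $\int_0^\infty(ta-1)_+t^{-p-1}dt=a^p/(p(p-1))$ for $p>1$. By (6),
$$Cn^{1/r}Z(1)\ge\big(-JD_{\mathsf B}(p_1)-O(n^{1/r})\big)Z(p_1)\ge cnZ(p_1).$$
Hölder's inequality gives $Z(1)^{p_1-\epsilon}\le Z(\epsilon)^{p_1-1}Z(p_1)^{1-\epsilon}$. Since $Z(p_1)\ge1$, we obtain
$$Z(\epsilon)\ge c\,n^{(1-1/r)(r+1)/(r+\epsilon)}\ge c\,n^{1-1/r^2-\epsilon/r}. \tag{7}$$

Next, the function $S$ of (2) is non-negative and vanishes for $u\le-\log y_1$. For $0<p<1$,
$$I(p):=\int S(u)e^{-pu}\,du=\frac{-D(p)Z(p)}{p(1-p)},$$
and $y_1^{-p}I(p)$ is non-increasing. At $p_0=n^{-1/2}$, (6) and $r\ge2$ give
$$-D(p_0)\le O(np_0^2)+k2^{p_0}-(k-1)+O(1)=O(1).$$
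Thus $I(p_0)\le C\sqrt n\,d$. At $p=\epsilon$ the majorized blocks contribute non-negatively to $-D$, so $I(\epsilon)\ge cnZ(\epsilon)$. Combining $I(p_0)\ge y_1^{-\epsilon}I(\epsilon)$ with (7) yields
$$d\ge c\,n^{3/2-1/r^2-2\epsilon/r}\ge c\,n^{3/2-1/r^2-\epsilon}.\qquad∎$$

*Passing pairs with small margin.* In the full-rank example keep $J\ge3$ large but fixed, shorten the last block to length $\lceil4n^{1/r}\rceil$, and pad with ones. The pair still passes, and $\mathbf x\nprec\mathbf y$. Its Burg entropy gap $\frac1n\sum_i\log(x_i/y_i)$, which bounds the margin of [15] from above, is $O(n^{1/r-1})$.

*Some dependence on $\mu$ is necessary in type D.* In the full-rank example fix $n$, replace the smallest entry of $\mathbf y$ by another copy of $a$, and readjust $a$. The resulting pair has no catalyst, because $x_n<y_n$. Append an entry $\eta>0$ to $\mathbf x$, append $0$ to $\mathbf y$, and add $\eta$ to $y_1$. By Schur-concavity this gives a passing pair of type D. The pairs with a catalyst of dimension at most $d$ form a closed set, so the required dimension diverges as $\eta\to0$.

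## VI. Discussion

The finite conditions of [7] determine a catalyst as well as guaranteeing one. Once the dimension, the levels, the floor $\mu$ and the type are fixed, the state of Definition 2 can be prepared before the conversion is chosen. Only the LOCC protocol depends on the pair. For fixed levels and $\mu=n^{-3}$, sharing the catalyst costs nothing to leading order in the worst-case number of qubits. This differs from the regime of fixed dimension and vanishing margin, where sharing squares that number [15].

The results concern pairs that pass the test, and say nothing about other trumping pairs. We have not computed the threshold for $A$ or its growth with $r$ and $s$, so the bounds are informative mainly for large $n$. The optimal dependence on the levels and the optimal power of $\log(1/\mu)$ remain open.

## Appendix A: Proof of Proposition 1

### 1. Preliminary results

The letters $c,C$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $r,s$ and never on $A$. We take $A$ large enough for each of the finitely many requirements below.

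Put $\gamma=n^{1/r^2}$ and $\lambda=\frac1r\log n$. All entries are at most $1$, and $n\le e^\ell$. Hence
$$h=0\text{ on }(-\infty,0],\qquad|h|\le n,\qquad ne^{\ell-L}\le e^{-A},\qquad K\gamma\ge An. \tag{8}$$
By Lemma 1, the bounds $\alpha(u)\le Ce^{(r+1)u}$, $r-\alpha(u)\le Ce^{-u}$ and $|\beta(u)-s|\le Ce^u$ hold on all of $\mathbb R$. Since $h$ vanishes on the negative axis,
$$(h*\nu)(u)=\frac Kr\int_{u-3L}^uG\qquad(u\le T). \tag{9}$$
Let $N_z(u)=\#\{j:u_j\le u\}=\min\{\lfloor N(u)\rfloor,d\}$.

**Lemma 3.** *The density $\nu$ is positive, $M\le CKLT$, and $N_z=\lfloor N\rfloor$ on $(-\infty,T]$. Moreover,*
$$S=h*\nu+\Delta E,\qquad E(u)=\int_0^\infty(N-N_z)(u+v)\,e^{-v}\,dv. \tag{10}$$
*In particular, $S(u)\ge0$ whenever $(h*\nu)(u)\ge6n$.*

*Proof.* In type F positivity is clear, and
$$M\le3KL\Big(\frac1r\int_{-\infty}^T\alpha+\frac1s\int_{-T}^\infty\beta\Big)\le CKLT.$$

In type D, $\nu_\downarrow(u)$ is $3KL/r$ times the difference between the means of $\alpha$ on $[u-3L,u]$ and on $[u-3T,u-2T]$. It is positive because $\alpha$ increases strictly. From $\int[\alpha(u-a)-\alpha(u-b)]\,du=r(b-a)$ we get $\int\nu_\downarrow\le9KLT$. Also
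$$\int|\nu-\nu_\downarrow|\le\frac{3KL}r\int_{-\infty}^{-T}\alpha\le CKLe^{-T}. \tag{11}$$
This gives the bound on $M$.

In both types $\nu\ge cK\ge6$ on $(T,T+1]$. Thus $N(T)\le M-6$, which proves the claim about $N_z$.

Finally, $\min\{e^{u-a},1\}=\int_0^\infty\mathbf 1[a\le u+v]\,e^{-v}dv$. Integrating over $a$ against $\nu(a)\,da-\sum_j\delta_{u_j}$ and applying $\Delta$ gives (10). Since $0\le N-N_z\le6$, we have $\Delta E\ge-6n$. ∎

The next two lemmas extract a surplus from the separation of the extreme entries. For every non-negative, non-decreasing $\varphi$, the hypothesis on $y_{\max}$ and the bound $w_i\ge1$ give
$$\Delta\varphi(u)\ge\varphi(b)-n\varphi(b-\lambda),\qquad b=u+\lambda+\log x_{\max}. \tag{12}$$
Put $b_0=\log\frac{\gamma-1}2$ and $u_*=b_0-\lambda-\log x_{\max}$.

**Lemma 4.** *There is $\eta=\eta(r)>0$ such that*
$$\psi(b)\ge(1+\eta)\,n\,\psi(b-\lambda)\qquad(b\le b_0). \tag{13}$$
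*The interval $[u_*-1,u_*]$ lies in $[-L,L]$, and $G\ge c\gamma$ on it.*

*Proof.* By (4) and $1\le P_r(t)\le(1+t)^r$, for $b\le b_0$ we have
$$\frac{\psi'(b)}{\psi'(b-\lambda)}\ge\frac{n^{1+1/r}}{(1+e^b)^r}\ge n\Big(\frac{2\gamma}{\gamma+1}\Big)^r.$$
Since $\gamma\ge2^{1/r^2}$, integration gives (13).

The same bound on $\gamma$ gives $e^{b_0}\ge c\gamma$. Together with $1/n\le x_{\max}\le e^{-\lambda}$, this yields $-C\le u_*\le\log n$.

By Lemma 1(3), $e^{-b}\psi(b)$ is increasing. So $\psi(b)\ge ce^b\ge c\gamma$ on $[b_0-1,b_0]$. Now apply (12) and (13). ∎

**Lemma 5.** *In type F put $\theta(v)=n(e^vx_{\min})^{-s}$. If $\theta(v)\le1/8$, then $\tilde G(v)\ge\theta(v)/120$.*

*Proof.* Let $X_i=(x_{\min}/x_i)^s$ and $Y_i=(x_{\min}/y_i)^s$, so that $X_i\le1$ and $\max_iY_i\ge n$. With $\tau=\theta(v)/n$,
$$\tilde G(v)=\sum_iw_i\big[\log(1+\tau Y_i)-\log(1+\tau X_i)\big].$$
The same expression at $\tau_1=1/(4n)$ is also a value of $\tilde G$, hence non-negative. Define
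$$\phi(Y)=\log(1+\tau Y)-\frac\tau{\tau_1}\log(1+\tau_1Y).$$
Then $\phi(0)=0$ and
$$\phi'(Y)=\frac{\tau(\tau_1-\tau)Y}{(1+\tau Y)(1+\tau_1Y)}\ge0 .$$
Therefore
$$\tilde G(v)\ge\sum_iw_i[\phi(Y_i)-\phi(X_i)]\ge\phi(n)-n\phi(1)\ge\frac{\tau(\tau_1-\tau)}2\Big(\frac{16}{25}n^2-n\Big).$$
Since $\tau_1-\tau\ge1/(8n)$ and $n\le n^2/2$, this is at least $7\theta(v)/800$. ∎

The two families together also force a gap in the Burg entropy. This is what allows the two halves of $\nu$ to be joined.

**Lemma 6.** *In type F, the number $B=\int h$ satisfies $LB\ge c$. Consequently,*
$$\int_a^{a+L}G\ge c\qquad\text{and}\qquad\int_{-a-L}^{-a}\tilde G\ge c\qquad(a\ge L).$$

*Proof.* Here $h$ is supported in $[0,\ell]$. By Lemma 1 there are real constants $c_1,c_2$ such that, for $a\ge0$,
$$\frac1r\int_{-\infty}^a\alpha=a+c_1+O(e^{-a}),\qquad\frac1s\int_{-a}^\infty\beta=a+c_2+O(e^{-a}).$$
Using (8), we find
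$$\frac1r\int_{-\infty}^LG+\frac1s\int_{-L}^\infty\tilde G=\int h(v)\big[(L-v+c_1)+(L+v+c_2)\big]dv+O(e^{-A}).$$
The right side is $(2L+c_1+c_2)B+O(e^{-A})$. The left side is at least $c$, by $G,\tilde G\ge0$ and Lemma 4. Hence $LB\ge c$.

Next, $|G(u)-rB|\le Cne^{\ell-u}$ and $|\tilde G(u)-sB|\le Cne^u$. These errors integrate to $O(e^{-A})$ over $[L,\infty)$ and $(-\infty,-L]$ respectively, which proves the last claim. ∎

### 2. Both types, for $u\le2L$

*The range $u\le u_*$.* Put
$$\Psi_z(b)=\sum_j(e^{b-u_j}-1)_+=\int_{-\infty}^bN_z(a)e^{b-a}\,da.$$
Since $S=\Delta\Psi_z$, by (12) it suffices to prove
$$\Psi_z(b)\ge n\Psi_z(b-\lambda)\qquad(b\le b_0). \tag{14}$$
In this range $\nu=\nu_\uparrow$ and $N_z=\lfloor N\rfloor$.

By Lemma 1, $\alpha'/\alpha\to r+1$ at $-\infty$. Choose $b_1=b_1(r)$ such that $e^{-ra}\alpha(a)$ increases on $(-\infty,b_1]$. For $a\le\min\{b_0,b_1\}$ we get $\alpha(a)\ge n\alpha(a-\lambda)$, and by integration $N(a)\ge nN(a-\lambda)$. As $n$ is an integer, $\lfloor N(a)\rfloor\ge n\lfloor N(a-\lambda)\rfloor$. This proves (14) for $b\le\min\{b_0,b_1\}$.

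For $b_1<b\le b_0$ we compare $\Psi_z$ with
$$\Psi(b)=\int_{-\infty}^bN(a)e^{b-a}\,da=\frac Kr\int_{b-3L}^b\psi .$$
Here $\Psi(b)\ge\frac Kr\psi(b-1)\ge cKe^b$. Since $N(a)\le CKe^{(r+1)a}$ for $a\le b_0$,
$$0\le\Psi(b)-\Psi_z(b)\le e^b\int_{\mathbb R}\min\{1,CKe^{(r+1)a}\}\,e^{-a}\,da\le CK^{1/(r+1)}e^b .$$
As $K\ge A$ is large, (13) now gives
$$\Psi_z(b)\ge\frac{\Psi(b)}{1+\eta}\ge n\Psi(b-\lambda)\ge n\Psi_z(b-\lambda).$$

*The range $u_*\le u\le2L$.* The interval $[u-3L,u]$ contains $[u_*-1,u_*]$. By (8), (9) and Lemma 4, $(h*\nu)(u)\ge cK\gamma\ge6n$, so Lemma 3 applies.

### 3. Type F, for $u\ge2L$

Recall that $K=An$. By Lemma 3, any bound $(h*\nu)(u)\ge cK$ suffices.

*The range $2L\le u\le T$.* This bound follows from (9) and Lemma 6, applied to $[u-L,u]$.

*The range $T<u\le T+\ell$.* The convolution involves $\nu$ only on $[4L,6L]$, where Lemma 1 gives $|\nu-3KL|\le CKe^{-L}$. Since $\int|h|\le n\ell\le ne^\ell$,
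$$(h*\nu)(u)\ge3KLB-CKe^{-A}\ge cK.$$

*The range $u>T+\ell$.* With $v=u-2T$ we have
$$(h*\nu)(u)=\frac Ks\int_v^{v+3L}\tilde G.$$
Define $v_0$ by $\theta(v_0)=1/8$. As $n^{1/s}\mu\le x_{\min}\le1$, we have $0\le v_0\le\ell+\log8\le L-1$. There are three cases.

- If $v\le-2L$, the integral is at least $c$ by Lemma 6.
- If $-2L\le v\le v_0$, the domain contains $[v_0,v_0+1]$, so the integral is at least $c$ by Lemma 5.
- If $v\ge v_0$, the integral is at least $c\,\theta(v)$ by Lemma 5.

Hence $(h*\nu)(u)\ge cA^{1/3}n\ge6n$ unless $\theta(v)<A^{-2/3}$.

Suppose then that $\theta(v)<A^{-2/3}$. Let $\tilde N=M-N$ and $\tilde N_z=d-N_z$. The choice $d=\lfloor M\rfloor-5$ gives
$$\tilde N-6\le\tilde N_z\le(\tilde N-4)_+. \tag{15}$$
We have $S=\Delta\tilde\Psi_z$, where
$$\tilde\Psi_z(b)=\sum_j(1-e^{b-u_j})_+=\int_b^\infty\tilde N_z(a)e^{b-a}\,da$$
is non-negative and non-increasing. With $b=u+\log x_{\min}$ and $\lambda'=\frac1s\log n$, it follows that
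$$S(u)\ge\tilde\Psi_z(b-\lambda')-n\tilde\Psi_z(b).$$
So it suffices to show that $\tilde N_z(a-\lambda')\ge n\tilde N_z(a)$ for all $a\ge b$.

By Lemma 1, for $a\ge2T$,
$$\tilde N(a)=K\big[\kappa e^{-s(a-2T)}+O(e^{-2s(a-2T)})\big],$$
with $\kappa$ independent of $a$. For $a\ge b$ we have $e^{-s(a-\lambda'-2T)}\le\theta(v)<1$, so the expansion applies at both $a$ and $a-\lambda'$. The leading terms cancel, leaving
$$|\tilde N(a-\lambda')-n\tilde N(a)|\le CK\theta(v)^2\le CA^{-1/3}n\le n.$$
If $\tilde N_z(a)=0$ there is nothing to prove. Otherwise (15) and $n\ge2$ give
$$n\tilde N_z(a)\le n\tilde N(a)-4n\le\tilde N(a-\lambda')-6\le\tilde N_z(a-\lambda').$$
This completes type F.

### 4. Type D, for $u\ge2L$

Let $k$ be the total weight of the indices with $u+\log y_i<0$. The zero entry ensures that $k\ge1$.

By (4), $G'=-\Delta m$, $m(a)\le\min\{r,e^a\}$, and $m(a)\ge\alpha(a)\ge r-Ce^{-a}$. Hence, for $L\le v\le u$,
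$$G'(v)\ge n(r-Ce^{\ell-v})-(n-k)r-k\ge k(r-1)-Ce^{-A}\ge k/2. \tag{16}$$
As $u$ is arbitrary, $G'\ge1/2$ on all of $[L,\infty)$.

*The range $2L\le u\le T$.* From (9), (16) and $G\ge0$ we get $(h*\nu)(u)\ge cKk$. This may be less than $6n$, so we need a finer rounding estimate.

Only the part of the spectrum below $T$ contributes to $S(u)$ and $(h*\nu)(u)$. We may therefore replace $\nu$ by $\nu_\uparrow$ on the whole line and let $j$ run over all positive integers. Then (10) holds with $N-N_z$ equal to the fractional part $\{N\}$, and
$$E(a)-\frac12=\int_0^\infty\frac{e^{-v}}{\nu_\uparrow(a+v)}\Big(\{N(a+v)\}-\frac12\Big)\,dN(a+v).$$
The first factor decreases to zero, because $\nu_\uparrow$ increases. The integral of $\{t\}-\frac12$ over any interval is at most $1/8$ in absolute value. Integration by parts therefore gives
$$\Big|E(a)-\frac12\Big|\le\frac1{8\nu_\uparrow(a)}\le\frac CK\qquad(a\ge0).$$

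This estimate applies at every $u+\log x_i$. It also applies at $u+\log y_i$ outside a set of weight $k$, on which we use $E\ge0$. So $\Delta E(u)\ge-k/2-Cn/K$, and
$$S(u)\ge cKk-\frac k2-\frac{Cn}K\ge0,$$
because $K^2\ge A^2n$.

*The range $u>T$.* The quantity $(h*\nu_\downarrow)(u)$ is $3KL/r$ times the difference between the means of $G$ on $[u-3L,u]$ and on $[u-3T,u-2T]$. Put $v=\max\{L,u-2T\}$. Since $G'\ge1/2$ on $[L,\infty)$, the first mean is at least
$$G(u-3L)\ge G(v)+\frac{T-4L}2 .$$
Since $0\le G(a)\le nr\log(1+e^a)$, the second mean is at most
$$G(v)+\frac1T\int_{-\infty}^LG\le G(v)+\frac{CnL^2}T=G(v)+\frac{CT}{A^2}.$$
Thus $(h*\nu_\downarrow)(u)\ge cKLT$. By (8) and (11), replacing $\nu_\downarrow$ by $\nu$ changes this by at most $CnKLe^{-T}\le CKL$. Hence
$$(h*\nu)(u)\ge cKLT\ge cA^2n\ge6n,$$
and Lemma 3 gives $S(u)\ge0$.

All real $u$ have now been covered in both types, and $d\le M\le CKLT$ by Lemma 3. This proves Proposition 1. ∎
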